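# A Short Stability Proof for Norm-Constrained Predictors Learned with Viable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees matter whenever a learned model is simulated over a long horizon. Scandella, Bin, and Parisini obtained such guarantees for kernel-based predictors of order $m$, assuming that the kernel satisfies a viability condition and that the squared norm of the predictor is below $1/m$. Their results cover bounded-input-bounded-state stability, an asymptotic gain with bias, and, for a zero viability threshold, input-to-state stability. The incremental versions hold under incremental viability. This article gives a short, self-contained proof of all these results. We show that viability yields one global affine bound on the predictor, and that a single induction turns this bound into a trajectory estimate implying all three properties. No Lyapunov function or external stability theorem is used. In the incremental case, the proof also removes a uniform continuity assumption and gives an explicit bias, determined by the viability threshold and the constant in the norm constraint.

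**Index Terms:** Nonlinear system identification, reproducing kernel Hilbert spaces, incremental input-to-state stability, asymptotic gain.

## I. Introduction

A basic difficulty in nonlinear system identification is that an accurate one-step predictor may diverge once it is fed its own outputs. Scandella, Bin, and Parisini [1] prevent this by restricting the kernel to a *viability set* and bounding the predictor's norm in the associated reproducing kernel Hilbert space (RKHS). Their main results [1, Thms. 3 and 4] give conditions for bounded-input-bounded-state (BIBS) stability, a weak asymptotic gain (wAG) property, and input-to-state stability (ISS). They do the same for the incremental notions δBIBS, wδAG, and δISS.

For globally Lipschitz predictors, several related results are available. Van Waarde and Sepulchre [2] control the Lipschitz constant of a learned operator through its RKHS norm. Bonassi, Farina, and Scattolini [3] use a quadratic Lyapunov function to prove ISS and δISS of neural autoregressive models whose Lipschitz constant in the state is below $1/\sqrt m$. The kernel-based δISS case is treated in [4].

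General viability is harder, because it provides the Lipschitz inequality only for points farther apart than a threshold. To our knowledge, the only proof covering this case is that of [1, App. C]. It uses the same quadratic function as [3], but the decrease condition now holds only outside a ball, and each property needs its own argument:

- δBIBS stability is proved by contradiction, using nested level sets.
- The wδAG property requires a second level-set analysis, two lemmas on uniformly continuous functions, several comparison-function estimates, and an argument from [5].
- δISS is deduced from a Lyapunov theorem of [6].

The non-incremental proof is omitted in [1] as analogous.

In this article, we eliminate the threshold before considering the dynamics. Any two points can be compared through a third point that is far from both. This extends the Lipschitz inequality to all pairs, with the same slope and an additive constant. The constant then acts like a bounded input, so there is no need to follow trajectories into and out of a ball. One induction gives an estimate from which all the stability properties follow.

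The ingredients are classical. The induction is of the kind used for discrete Halanay inequalities [7] and Razumikhin-type ISS theorems [8], [9, Thm. 1], and the resulting estimate is a form of practical ISS [10]. The link between Lipschitz bounds at large distances and affine bounds is familiar in the coarse geometry of Banach spaces (see, e.g., [11]). The Cauchy–Schwarz step is the one used in [1], [2]. Our contribution is the reduction of the theorems of [1] to these elementary steps, together with the stronger incremental statement that results. We keep the viability conditions and the norm constraint of [1], so the learning procedure is no less conservative than before.

*Paper organization:* Section II introduces the model. Section III recalls the learning procedure and states the trajectory estimate. Sections IV and V establish the non-incremental and incremental theorems, respectively. Section VI gives two examples on their sharpness. The propositions are proved in the Appendix.

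*Notations:* We write $\mathbb N=\{0,1,\dots\}$ and use $|\cdot|$ for the Euclidean norm. For a sequence $v$, we let $v_{i:j}=(v_i,\dots,v_j)$, and $|\cdot|_\infty$ is the supremum of the norms of the terms. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. A function $\alpha(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases continuously to $0$ in $t$. An upper bound equal to $+\infty$ is regarded as satisfied.

## II. Problem Formulation

Fix an order $m\ge1$ and a predictor $f:\mathbb R^{2m+1}\to\mathbb R$. The system under study has scalar inputs $v$ and $\varepsilon$, representing the external input and the prediction error. For $t\in\mathbb N$, it obeys

$$
\Sigma(f):\qquad y_t=f(x_t,v_t)+\varepsilon_t,\qquad x_t=(y_{t-m:t-1},\,v_{t-m:t-1})\in\mathbb R^{2m}. \tag{1}
$$

The samples with negative index are the entries of the initial state $x_0$, which is arbitrary. We call $(x,v,\varepsilon)$ a *solution*.

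In [1], the same system is written as $x_{t+1}=Ax_t+Gf(x_t,v_t)+G\varepsilon_t+Hv_t$. There, $A$ shifts both halves of the state by one position, while $G$ and $H$ insert the new samples $y_t$ and $v_t$.

Given two solutions $(x,v,\varepsilon)$ and $(x',v',\varepsilon')$, we denote differences by a tilde: $\tilde x=x-x'$, and likewise for $\tilde v$, $\tilde\varepsilon$, and $\tilde y$. Our goal is to bound $x$ and $\tilde x$ when $f$ is learned as described next.

## III. Methodology

### A. Constrained kernel-based learning

Let $(k_\eta)_{\eta\in\Phi_k}$ be a family of symmetric positive semidefinite kernels on $\mathbb R^{2m+1}$. Let $\mathcal H(k_\eta)$ be the RKHS of $k_\eta$, with norm $\|\cdot\|$. The only property of this space that we need is the reproducing identity $f(z)=\langle f,k_\eta(\cdot,z)\rangle$. By the Cauchy–Schwarz inequality, it gives

$$
|f(z)|\le\|f\|\sqrt{k_\eta(z,z)},\qquad |f(z)-f(z')|\le\|f\|\sqrt{h_\eta(z,z')}, \tag{2}
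$$

where $h_\eta(z,z'):=k_\eta(z,z)-2k_\eta(z,z')+k_\eta(z',z')$.

The procedure of [1] first selects a regularization weight $\beta>0$ and a parameter $\eta$ by minimizing a model-selection cost, with $\eta$ restricted to a viability set. Given finitely many regressor-output pairs $(\bar z_i,\bar y_i)$ and a constant $\chi\in(0,1)$, it then solves

$$
\min_{f\in\mathcal H(k_\eta)}\ \sum_i\big(f(\bar z_i)-\bar y_i\big)^2+\beta\|f\|^2
\quad\text{subject to}\quad m\|f\|^2\le\chi. \tag{3}
$$

Throughout the article, we set

$$
\theta:=\sqrt\chi,\qquad L:=\frac{\theta}{\sqrt m},\qquad \Gamma:=\frac{\sqrt m}{1-\theta}.
$$

Thus, $f\in\mathcal H(k_\eta)$ is *feasible* for (3) exactly when $\|f\|\le L$.

Our theorems hold for every viable $\eta$ and every feasible $f$, hence for the optimal ones considered in [1]. For completeness, Appendix D verifies the formula for the minimizer of (3). The stability proofs do not use it.

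### B. A trajectory estimate

The proof has two steps:

- **S1.** An affine bound of slope $L$ on $f$, or on its increments, implies a bound on trajectories.
- **S2.** Viability and feasibility imply such an affine bound.

Proposition 1 (proved in Appendix A) carries out Step S1 in both cases.

**Proposition 1.** *Let $d\in[0,\infty)$.*

**A.** *If $|f(z)|\le L|z|+d$ for all $z$, then every solution of $\Sigma(f)$ satisfies*

$$
|x_t|\le\sqrt m\,\theta^{t/m-1}|x_0|+\Gamma\big(2|v_{0:t}|_\infty+|\varepsilon_{0:t}|_\infty+d\big)\qquad\forall t\in\mathbb N, \tag{4}
$$

$$
\limsup_{t\to\infty}|x_t|\le\Gamma d+3\Gamma\limsup_{t\to\infty}\max(|v_t|,|\varepsilon_t|). \tag{5}
$$

**B.** *If $|f(z)-f(z')|\le L|z-z'|+d$ for all $z,z'$, then every pair of solutions satisfies (4) and (5) with $(\tilde x,\tilde v,\tilde\varepsilon)$ in place of $(x,v,\varepsilon)$.*

Step S2 is the subject of the next two sections.

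## IV. BIBS Stability and ISS of the Learned Models

### A. Stability notions

We use the same notions as [1].

**Definition 1.** The system $\Sigma(f)$:

1. is *BIBS stable* if, for each $q\ge0$, there is a finite $w$ such that $|x|_\infty\le w$ along all solutions with $\max(|x_0|,|v|_\infty,|\varepsilon|_\infty)\le q$;
2. has the *wAG property*, with *bias* $b\in[0,\infty)$ and *gain* $\kappa\in\mathcal K$, if all solutions satisfy
$$\limsup_{t\to\infty}|x_t|\le b+\kappa\Big(\limsup_{t\to\infty}\max(|v_t|,|\varepsilon_t|)\Big);$$
3. is *ISS* if, for some $\alpha\in\mathcal{KL}$ and $\kappa_{\rm u},\kappa_{\rm e}\in\mathcal K$, all solutions satisfy
$$|x_t|\le\alpha(|x_0|,t)+\kappa_{\rm u}(|v_{0:t}|_\infty)+\kappa_{\rm e}(|\varepsilon_{0:t}|_\infty)\qquad\forall t\in\mathbb N.$$

### B. Stability under viability

**Definition 2** ([1]). For $\rho\in[0,\infty]$, the *$\rho$-viability set* $\Theta_k^\rho$ consists of those $\eta\in\Phi_k$ for which there are finite numbers $\nu\in[0,\rho]$ and $s\ge0$ such that, for all $z$,

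$$
|z|^2\ge\nu\ \Rightarrow\ k_\eta(z,z)\le|z|^2,\qquad\quad |z|^2<\nu\ \Rightarrow\ k_\eta(z,z)\le s. \tag{6}
$$

We call any such $\nu$ a *threshold* for $\eta$.

Proposition 2 (proved in Appendix B) provides Step S2.

**Proposition 2.** *Assume that (6) holds and $\|f\|\le L$. Let $d:=\sup_{|z|^2<\nu}|f(z)|$, with $d:=0$ if $\nu=0$. Then $d\le L\sqrt s$, and $|f(z)|\le L|z|+d$ for all $z$. If $f$ is also continuous, then*

$$
\psi(r):=L\sqrt r+2\max_{|z|\le1}\big|f(\sqrt r\,z)-f(0)\big|
$$

*is of class $\mathcal K$, and $d\le\psi(\nu)$.*

Combining the two steps gives the first main result, which contains [1, Thm. 3].

**Theorem 1.** *Let $\rho\in[0,\infty]$, let $\eta\in\Theta_k^\rho$ have threshold $\nu$, and let $f$ be feasible for (3). Then:*

**A.** *$\Sigma(f)$ is BIBS stable.*

**B.** *$\Sigma(f)$ has the wAG property with gain $\kappa(r)=3\Gamma r$. If $f$ is continuous, then $b:=\Gamma\psi$ is of class $\mathcal K$, and $b(r)$ is a valid bias for every finite $r\ge\nu$. In particular, $b(\rho)$ is a valid bias when $\rho<\infty$.*

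**C.** *If $\rho=0$, then $\Sigma(f)$ is ISS.*

*Proof.* By Propositions 2 and 1.A, estimates (4) and (5) hold with the constant $d$ of Proposition 2. Estimate (4) gives A with $w=\sqrt m\,q/\theta+\Gamma(3q+d)$. Estimate (5) gives the wAG property with bias $\Gamma d$. For continuous $f$ and $r\ge\nu$, we have $\Gamma d\le b(\nu)\le b(r)$, which proves B. If $\rho=0$, then $\nu=d=0$, and (4) is the ISS inequality with

$$
\alpha(r,t)=\sqrt m\,\theta^{t/m-1}r,\qquad\kappa_{\rm u}(r)=2\Gamma r,\qquad\kappa_{\rm e}(r)=\Gamma r. \tag{7}
$$

This proves C. ∎

**Remark 1.** For $\rho=\infty$, the expression $b(\rho)$ in [1] can only be read as a limit. The theorem then provides the smaller, finite bias $b(\nu)$. The same applies to Theorem 2 below.

## V. δBIBS Stability and δISS of the Learned Models

### A. Incremental stability notions

**Definition 3.** *δBIBS stability*, the *wδAG property*, and *δISS* are obtained from Definition 1 by quantifying over all pairs of solutions and replacing $(x,v,\varepsilon)$ with $(\tilde x,\tilde v,\tilde\varepsilon)$.

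### B. Stability under incremental viability

**Definition 4** ([1]). For $\rho\in[0,\infty]$, the *$\rho$-δviability set* $\Delta_k^\rho$ consists of those $\eta\in\Phi_k$ for which there are a finite threshold $\nu\in[0,\rho]$ and a finite $s\ge0$ such that, for all $z,z'$,

$$
|z-z'|^2\ge\nu\ \Rightarrow\ h_\eta(z,z')\le|z-z'|^2, \tag{8a}
$$

$$
|z-z'|^2<\nu\ \Rightarrow\ h_\eta(z,z')\le s. \tag{8b}
$$

Proposition 3 (proved in Appendix C) provides Step S2. It shows that the condition on distant pairs already controls nearby ones.

**Proposition 3.** *If (8a) holds and $\|f\|\le L$, then*

$$
|f(z)-f(z')|\le L|z-z'|+2L\sqrt\nu\qquad\forall z,z'\in\mathbb R^{2m+1}.
$$

This gives the second main result, which contains [1, Thm. 4].

**Theorem 2.** *Let $\rho\in[0,\infty]$, let $\eta\in\Delta_k^\rho$ have threshold $\nu$, and let $f$ be feasible for (3). Define the class-$\mathcal K$ function*

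$$
b(r):=\frac{2\theta}{1-\theta}\sqrt r .
$$

*Then:*

**A.** *$\Sigma(f)$ is δBIBS stable.*

**B.** *$\Sigma(f)$ has the wδAG property with gain $\kappa(r)=3\Gamma r$, and $b(r)$ is a valid bias for every finite $r\ge\nu$. In particular, $b(\rho)$ is a valid bias when $\rho<\infty$.*

**C.** *If $\rho=0$, then $\Sigma(f)$ is δISS.*

*Proof.* By Propositions 3 and 1.B, the differences satisfy (4) and (5) with $d=2L\sqrt\nu$, so that $\Gamma d=b(\nu)$. Estimate (4) gives A with $w=\sqrt m\,q/\theta+3\Gamma q+b(\nu)$, and (5) gives B. If $\rho=0$, then $d=0$, and (4) is the δISS inequality with the functions (7). ∎

Part B is stated in [1] for uniformly continuous $f$, with a bias function constructed from $f$. Theorem 2 assumes no continuity, and its bias function depends on $\chi$ alone. Moreover, Condition (8b) is never used.

## VI. Examples

This section identifies two respects in which the results cannot be improved.

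### A. The error gain and the norm constraint

The linear kernel $k(z,z')=z^\top z'$ satisfies (6) and (8) with $\nu=0$. The predictor $f(z)=\frac\theta m(z_1+\dots+z_m)$ has norm $L$, so it is feasible. For $v\equiv0$ and $\varepsilon\equiv1$, the constant output $y\equiv1/(1-\theta)$ defines a solution with $|x_t|=\Gamma$ for all $t$. Hence, the coefficient of $|\varepsilon_{0:t}|_\infty$ in (4) is optimal for every $m$ and $\chi$.

If we allow $\theta=1$, the same inputs admit the unbounded solution $y_t=2t/(m+1)$. Thus, the theorems do not extend to all feasible predictors when $\chi=1$. Comparison with the zero solution shows that both observations also hold in the incremental case.

### B. The non-incremental bias

Let $m=1$, $\rho\in(0,\infty)$, and $N\ge\sqrt\rho/\theta$. Define

$$
g(z):=N\max\big(0,\,1-|z|^2/\rho\big),\qquad k(z,z'):=g(z)g(z').
$$

This kernel satisfies (6) with $\nu=\rho$ and $s=N^2$. Since $\|g\|=1$, the continuous predictor $f=\theta g$ is feasible. With zero inputs and $x_0=0$, the state alternates between $(0,0)$ and $(\theta N,0)$, so every valid bias is at least $\theta N$.

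As $N$ can be arbitrarily large, no bias depending only on $\rho$, $\chi$, and $m$ works for all viable kernels and feasible predictors. In this respect, Theorem 1 necessarily differs from Theorem 2.

## VII. Concluding Remarks

Under the norm constraint of [1], a positive viability threshold affects the stability analysis only through an additive constant. Once this constant is isolated, boundedness, asymptotic gain, and, for zero threshold, ISS all follow from estimate (4). The same holds for their incremental versions.

The restriction $m\|f\|^2<1$ still tightens as the order grows. By Section VI-A, relaxing it requires more information on the kernel or the predictor than viability and a norm bound provide.

## Appendix

### A. Proof of Proposition 1

Consider Part A. Fix $t\in\mathbb N$, let $W:=2|v_{0:t}|_\infty+|\varepsilon_{0:t}|_\infty+d$, and set $p_j:=(y_j,v_j)$ for $j\ge-m$. By (1), $|p_j|\le|f(x_j,v_j)|+|\varepsilon_j|+|v_j|$ for $j\ge0$. Using the form of the state, the bound on $f$, and $L<1$, we get

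$$
|x_j|^2=\sum_{i=j-m}^{j-1}|p_i|^2,\qquad |p_j|\le L|x_j|+W\qquad(0\le j\le t). \tag{9}
$$

We show by induction that, for $-m\le j\le t$,

$$
|p_j|\le M_j:=\theta^{j/m}|x_0|+\frac{W}{1-\theta}.
$$

For $j<0$, we have $|p_j|\le|x_0|\le M_j$. Now let $0\le j\le t$, and assume the claim for all smaller indices. Since $M$ is non-increasing, (9) gives

$$
|x_j|\le\sqrt m\,M_{j-m},\qquad\text{and hence}\qquad|p_j|\le\theta M_{j-m}+W=M_j .
$$

This completes the induction. The first of these two inequalities, at $j=t$, is (4).

A solution restarted at time $T$ is again a solution. Applying (4) to it and letting $t\to\infty$ gives

$$
\limsup_{t\to\infty}|x_t|\le\Gamma d+3\Gamma\sup_{j\ge T}\max(|v_j|,|\varepsilon_j|).
$$

Letting $T\to\infty$ gives (5).

For Part B, subtracting two copies of (1) gives

$$
\tilde x_j=(\tilde y_{j-m:j-1},\tilde v_{j-m:j-1}),\qquad\tilde y_j=f(x_j,v_j)-f(x'_j,v'_j)+\tilde\varepsilon_j .
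$$

The bound on the increments of $f$ therefore yields (9) with a tilde on every signal. The argument above used only (9) and time invariance, so it applies unchanged. ∎

### B. Proof of Proposition 2

By (2) and (6), we have $|f(z)|\le L|z|$ if $|z|^2\ge\nu$, and $|f(z)|\le L\sqrt s$ otherwise. This proves $d\le L\sqrt s$ and the affine bound.

Now let $f$ be continuous. The maximum in the definition of $\psi$ vanishes at $r=0$ and is non-decreasing in $r$. It is continuous in $r$ because $(r,z)\mapsto f(\sqrt r\,z)$ is uniformly continuous on compact sets. Since $L\sqrt r$ is of class $\mathcal K$, so is $\psi$.

Finally, choose $z'$ with $|z'|^2=\nu$, so that $|f(z')|\le L\sqrt\nu$. Whenever $|z|^2<\nu$,

$$
|f(z)|\le|f(z')|+|f(z')-f(0)|+|f(z)-f(0)|\le\psi(\nu).
$$

Hence, $d\le\psi(\nu)$. ∎

### C. Proof of Proposition 3

Write $z'-z=|z-z'|\,e$ for a unit vector $e$, which is arbitrary if $z=z'$. Let $z'':=z'+\sqrt\nu\,e$. Then

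$$
|z''-z|=|z-z'|+\sqrt\nu,\qquad|z''-z'|=\sqrt\nu .
$$

Both distances are at least $\sqrt\nu$, so (2) and (8a) give

$$
|f(z)-f(z')|\le|f(z)-f(z'')|+|f(z'')-f(z')|\le L|z-z'|+2L\sqrt\nu .
$$

This is the claimed bound. ∎

### D. Solution of Problem (3)

We recover [1, Thm. 2] by the standard Lagrangian sufficiency argument [12]. Let $K$ be the matrix with entries $k_\eta(\bar z_i,\bar z_j)$. For $\lambda>0$, define

$$
c:=(K+\lambda I)^{-1}\bar y,\qquad f_\lambda:=\sum_ic_i\,k_\eta(\cdot,\bar z_i),\qquad\gamma(\lambda):=m\|f_\lambda\|^2-\chi=m\,c^\top Kc-\chi .
$$

Diagonalizing $K$ shows that $\gamma$ is continuous, is non-increasing, and tends to $-\chi$ at infinity. Let $\bar\lambda$ be a zero of $\gamma$, or $0$ if there is none, and fix $\lambda:=\max(\bar\lambda,\beta)$. Then $f_\lambda$ is feasible, and either $\lambda=\beta$ or $\|f_\lambda\|=L$.

Let $C$ be the cost in (3), let $f$ be feasible, and set $g:=f-f_\lambda$. We have $f_\lambda(\bar z_i)-\bar y_i=-\lambda c_i$ and $\langle f_\lambda,g\rangle=\sum_ic_ig(\bar z_i)$. Expanding the squares gives

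$$
C(f)-C(f_\lambda)=\sum_ig(\bar z_i)^2+\lambda\|g\|^2+(\lambda-\beta)\big(\|f_\lambda\|^2-\|f\|^2\big).
$$

All three terms are nonnegative, and the second is positive unless $g=0$. Hence, $f_\lambda$ is the unique solution of (3). ∎
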